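# Learnability and Hardness of Mixed Logits from Observed Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of multinomial logits are routinely fitted to logs in which each record holds an offered slate and a single choice. Known efficient algorithms need more than such a log: they select the slates, observe several decisions per customer, or restrict the parameters. We show that none of this is needed for prediction. For every fixed $k$, the choice probabilities of any mixture of $k$ logits on $n$ items can be learned to average error $\epsilon$ in time polynomial in $n$ and $1/\epsilon$. The slates may come from any distribution or from an adaptive adversary. We assume no separation, no identifiability, and no bound on the item weights or mixing weights. The proof shows that a forecast which is calibrated on all small sets of items must be close to the true choice probabilities. We also show that the degree of the polynomial must grow with $k$ for statistical query algorithms, and that any algorithm avoiding this growth would learn juntas in fixed-parameter time.

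## 1 Introduction

A multinomial logit gives each of $n$ items a positive weight. When shown a subset of the items, called a slate, it picks one with probability proportional to its weight (Luce, 1959). Mixtures of logits describe populations with several tastes, and they can approximate any random utility model (McFadden and Train, 2000). The usual data is a log of slates selected by someone else, each with the choice of one anonymous customer. For one logit, the log-likelihood of this data is concave in the log-weights. For two it is not, and practice relies on heuristics such as EM.

Oh and Shah (2014) asked when such mixtures can be learned efficiently. Chierichetti et al. (2018) gave polynomial-time algorithms for two equally weighted components, given exact choice probabilities on slates of the learner's choosing. We study the prediction form of the question, with no control over the data. Can the choice probabilities be learned in polynomial time from a log, whatever the slates and the weights? Does the answer change when slates react to earlier choices, as in a recommender system? How must the cost depend on the number of components?

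We give a polynomial-time algorithm for every fixed number of components, including for adaptive slates. To our knowledge, none was known even for two components. The algorithm estimates no parameters. It only keeps its forecasts calibrated on small sets of items, and the work lies in showing that this forces accuracy. For bounded weights, this follows by clearing denominators. For unbounded weights, errors on slates with very heavy items can hide errors on the other slates, and this can repeat over many scales. We show that the joint forecasts for a few items stop the repetition after a number of steps that depends only on $k$.

The paper makes three contributions:

- We learn every mixture of $k$ logits in polynomial time for fixed $k$, under any slate distribution and against adaptive slates (Theorem 1).
- We prove that calibration on sets of bounded size implies accuracy, with a polynomial loss that is independent of the weights (Theorem 2).
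- We reduce junta learning to this problem. As a result, statistical query algorithms need an exponent of $\Omega(\log k)$ (Theorem 3).

## 2 Related Work

**Learning with Chosen Slates.** Chierichetti et al. (2018) recover a uniform mixture of two logits from slates of sizes two and three. Tang (2020) allows a known unequal mixing weight and uses samples, assuming identifiability and comparable choice probabilities. Chierichetti et al. (2026) learn a single logit with unrestricted weights from $O(n\log n)$ adaptive queries at constant accuracy. For general random utility models, Chierichetti et al. (2024) use superpolynomially many queries to slates of size $\Theta(\sqrt n)$. These algorithms select their slates, and in return their guarantees cover all slates. Our learner selects none and is judged on the slates that occur.

**Learning Mixtures from Observations.** Oh and Shah (2014) use several pairwise comparisons per customer, under nondegeneracy conditions. Hu et al. (2022) use repeated choices by the same customers. Zhao and Xia (2019) give consistent estimators for two components. They also show that $k$ components are not identifiable from slates of size below $2k$. The conditional gradient method of Jagabathula et al. (2020) accepts ordinary logs, but each step requires solving a nonconvex problem.

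**Calibration and Probabilistic Concepts.** Our goal is the multiclass version of learning a probabilistic concept with a model of probability (Kearns and Schapire, 1994). Our calibration condition is a form of multicalibration (Hébert-Johnson et al., 2018). Kalai (2004) and Globus-Harris et al. (2023) show that boosting on the level sets of a predictor reaches the true regression function under a weak learning condition. Efficient online methods for conditions like ours are known (Noarov et al., 2023). Our new ingredient is the implication from calibration to accuracy for mixed logits.

## 3 Mixed Logits and Calibrated Forecasts

### 3.1 Preliminaries

The items are $[n]=\{1,\dots,n\}$, with $n\ge2$, and a slate is a nonempty set $S\subseteq[n]$. We write $\Delta(S)$ for the probability vectors in $\mathbb R^n$ supported on $S$, and $e_i$ for the $i$-th unit vector. For a vector $x$, its restriction to $U$ is $x_U$, and $x(U)=\sum_{j\in U}x_j$. For $c\in\mathbb R^U$ we put $\langle c,x\rangle=\sum_{j\in U}c_jx_j$.

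**Definition 1 (Mixed Logit).** A $k$-mixed logit has at most $k$ components $h$. Each has a mixing weight $\pi_h>0$ and item weights $w_h\in(0,\infty)^n$, and $\sum_h\pi_h=1$. Its choice distribution $f(S)\in\Delta(S)$ is
$$f_i(S)=\sum_h\pi_h\frac{w_{h,i}}{w_h(S)},\qquad i\in S.$$

A no-purchase option can be modeled as an item that belongs to every slate.

**Learning from Observed Choices.** In round $t$, a slate $S_t$ is selected by an arbitrary rule that may depend on the past. The learner sees it and issues a forecast $F_t(S_t)\in\Delta(S_t)$, where the map $F_t$ is determined by the earlier rounds. It then sees one item $y_t$ drawn from $f(S_t)$. It never sees which component made the choice.

**Definition 2 (Local Calibration).** Fix positive integers $d$ and $q$, and let $\Gamma=\{0,1/q,\dots,1\}$. Let $(S,p)$ be any random pair with $p\in\Delta(S)$. Write $\bar p$ for $p$ rounded down to $\Gamma$ in each coordinate, and $r=f(S)-p$ for the residual. The calibration error of the pair is
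$$\mathrm{Cal}=\sum_{1\le|V|\le d}\ \sum_{\nu\in\Gamma^V}\ \sum_{i\in V}\Big|\mathbb E\big[\mathbf 1\{V\subseteq S,\ \bar p_V=\nu\}\,r_i\big]\Big|.$$

The number $B$ of triples $(V,\nu,i)$ is at most $d\,(n(q+1))^d$. By the triangle inequality, any functions $\psi_V:\Gamma^V\to[-1,1]^V$ satisfy
$$\Big|\mathbb E\sum_{1\le|V|\le d}\mathbf 1\{V\subseteq S\}\,\langle\psi_V(\bar p_V),r\rangle\Big|\le\mathrm{Cal}.\tag{1}$$
In the analysis, these functions will depend on the unknown weights.

## 4 Learnability of Mixed Logits

**Theorem 1.** *For every $k$ there is a constant $c_k\le2^{(k+1)^{O(k)}}$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $T\ge(n/\epsilon)^{c_k}\log(2/\delta)$. There is a deterministic learner, running in time polynomial in $T$, such that for every $k$-mixed logit $f$:*

1. *For any rule selecting the slates, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\|F_t(S_t)-f(S_t)\|_1\le\epsilon.$$
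2. *If the slates are drawn independently from any distribution $\mathcal D$, then with probability at least $1-\delta$ the predictor $F=\frac1T\sum_tF_t$ satisfies*
$$\mathbb E_{S\sim\mathcal D}\|F(S)-f(S)\|_1\le\epsilon.$$
*The predictor $F$ can be evaluated in time polynomial in $T$.*

The proof has two steps, which are combined in Appendix A.7.

**Building the Forecaster.** Let $\Phi(S,p):\mathbb R^n\to\mathbb R^B$ be the linear map
$$(\Phi(S,p)x)_{V,\nu,i}=\mathbf 1\{V\subseteq S,\ \bar p_V=\nu\}\,x_i.$$
The learner stores a vector $G_t\in\mathbb R^B$, starting from $G_0=0$. With step size $\beta=1/(T^2B)$, round $t$ proceeds as follows.

1. Let $p_{t,1}$ be uniform on $S_t$. For $s=1,\dots,T^2$, let $p_{t,s+1}$ be the Euclidean projection of $p_{t,s}+\beta\,\Phi(S_t,p_{t,s})^\top G_{t-1}$ onto $\Delta(S_t)$.
2. Forecast $F_t(S_t)=T^{-2}\sum_{s\le T^2}p_{t,s}$.
3. On seeing $y_t$, set $G_t=G_{t-1}+T^{-2}\sum_{s\le T^2}\Phi(S_t,p_{t,s})(e_{y_t}-p_{t,s})$.

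**Lemma 1.** *Let $T\ge16q^2B^2\ln(2B/\delta)$. The procedure runs in time polynomial in $T$. With probability at least $1-\delta$ over the run, the pair $(S_t,p_{t,s})$, with $(t,s)$ uniform on $[T]\times[T^2]$, has $\mathrm{Cal}\le1/q$.*

This step uses known methods. It is defensive forecasting (Vovk et al., 2005), with the fixed point replaced by an expected variational inequality (Zhang et al., 2025) and solved by online gradient steps (Zinkevich, 2003). Appendix A.1 contains a full proof.

**From Calibration to Accuracy.** Define
$$\sigma=2k+12,\qquad D=2(k+1)^k,\qquad \mu=3\sigma^D.$$

**Theorem 2.** *Let $\epsilon\in(0,1)$, $d=(D+1)k+1$ and $q=\lceil8kn^{k+1}/\epsilon\rceil^{\mu^k}$. For every $k$-mixed logit $f$ and every random pair $(S,p)$ with $p\in\Delta(S)$,*
$$\mathrm{Cal}\le1/q\quad\Longrightarrow\quad\mathbb E\|f(S)-p\|_1\le\epsilon/2.$$

The forecast $p$ need not come from a mixed logit, or even be a function of $S$. We treat bounded weights in Section 5 and the general case in Section 6.

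## 5 Accuracy of Calibrated Forecasts: Bounded Weights

**Definition 3 (Heavy Items and Clean Slates).** Let $U\subseteq[n]$ be nonempty and let $L\ge1$. An item $j$ is *$L$-heavy for $U$* if $w_{h,j}>L\,w_h(U)$ for some $h$. A slate is *$L$-clean for $U$* if it contains $U$ and contains no such item.

On clean slates, $f_i$ is a ratio $N/M$ of polynomials of degree at most $k$ in the item indicators, with $1\le M\le(nL)^k$. Multiplying $r_i$ by $N-p_iM$ gives $Mr_i^2$, and calibration bounds the mean of such products. This yields the next lemma, proved in Appendix A.2.

**Lemma 2.** *Let $i\in U$ and $|U|+k\le d$. Let $\mathcal P$ be an event of the form $\{U\subseteq S,\ \bar p_U\in\Omega\}$ with $\Omega\subseteq\Gamma^U$. Let $\mathcal C$ be the event that $S$ is $L$-clean for $U$. Then*
$$\mathbb E\big[\mathbf 1_{\mathcal P\cap\mathcal C}\,r_i^2\big]\le(nL)^k\Big(\mathrm{Cal}+\frac1q+\mathbb E\big[\mathbf 1_{\mathcal P\setminus\mathcal C}\,|r_i|\big]\Big).\tag{2}$$

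Suppose that all weight ratios within a component are at most $\kappa$. Take $U=\{i\}$, $L=\kappa$, $\Omega=\Gamma$ and $d=k+1$. The last term of (2) vanishes, so $\mathbb E r_i^2\le(n\kappa)^k(\mathrm{Cal}+1/q)$. With Lemma 1, this gives a learner that runs in time $(n\kappa/\epsilon)^{O(k^2)}$ at constant confidence.

Capping the weights does not reduce the general case to this one. A cap at $L$ can change the probabilities by about $1/L$, and (2) multiplies that change by $(nL)^k$.

## 6 Extension to Unbounded Weights

The last term of (2) is an error on slates with heavy items. Each such slate is clean for a larger set $U$, so we can apply the lemma again. However, every application loses a polynomial factor, and the weights can have $n$ different scales. We use the event $\mathcal P$ to end the recursion after $D$ steps.

Throughout this section $d=(D+1)k+1$. For a parameter $\lambda$, put
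$$L_m=\lambda^{\sigma^m},\qquad \tau_m=L_m^{-(k+5)}=L_mL_{m+1}^{-1/2}.$$

**Assumption 1.** We have $\lambda\ge\max\{8,2k,2n^k\}$ and $\pi_h\ge1/\lambda$ for all $h$. Moreover, $q\ge L_D^2$ and $\mathrm{Cal}\le L_D^{-2}$.

The bound on the mixing weights is removed at the end of the section.

### 6.1 Detecting Heavy Items

For every slate $S\supseteq U$ and every $c\in\mathbb R^U$,
$$\langle c,f(S)\rangle=\sum_h\pi_h\cdot\frac{\langle c,w_h\rangle}{w_h(U)}\cdot\frac{w_h(U)}{w_h(S)}.\tag{3}$$
The items outside $U$ enter only through the last factor, which lies in $(0,1]$. Hence $f(S)_U$ stays in a fixed cone as $S$ varies. Wang et al. (2023, proof of Theorem 2) use this splitting of a softmax over a shared block to derive cone constraints on attention outputs. We look for vectors $c$ that are almost nonnegative on the cone.

**Definition 4 (Detector).** A *level-$m$ detector for $U$* is a vector $c\in[-1,1]^U$ such that

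- $\langle c,f(S)\rangle\ge-\tau_m$ for every $S\supseteq U$, and
- $\langle c,f(S)\rangle\ge L_m^{-4}$ for every $S$ that is $L_m$-clean for $U$.

A forecast $p$ *passes $(U,m)$* if $\langle c,\bar p\rangle\ge3\tau_m$ for every level-$m$ detector $c$ for $U$. Otherwise it *fails*. This depends only on $\bar p_U$.

**Example 1.** Suppose that items 1 and 2 have weights $(1,1)$ in the first of two components and $(1,3)$ in the second. On every slate containing both, $f_2(S)-f_1(S)=2\pi_2/w_2(S)$. This difference is positive, and it is tiny exactly when the slate holds an item that is very heavy in the second component. Neither probability alone need reveal that event.

**Definition 5 (Chain).** A *chain of length $m$* is a sequence of nonempty sets $U_0\subset\dots\subset U_m$ with $|U_0|\le k+1$ and the following property. For each $l<m$, the set $U_{l+1}\setminus U_l$ has at most $k$ items, and one of them is $L_l$-heavy for $U_l$.

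**Lemma 3.** *Under Assumption 1, for every chain of length $D$ there are $m<D$ and a level-$m$ detector $c$ for $U_m$ such that*
$$\langle c,f(S)\rangle\le\tau_m\qquad\text{for all }S\supseteq U_D.$$

The proof, in Appendix A.3, finds a stretch of the chain on which each component either grows slowly throughout or grows quickly in each of $k+1$ blocks. A linear dependence cancels the slow components. The fast components then all contribute with the same sign.

### 6.2 Closing the Recursion

A calibrated forecast rarely fails on a clean slate. By Lemma 3, it also rarely passes at every level of a long chain.

**Lemma 4.** *Under Assumption 1, the following hold.*

1. *If $m<D$ and $1\le|U|\le d$, then*
$$\Pr[\,S\text{ is }L_m\text{-clean for }U\text{ and }p\text{ fails }(U,m)\,]\le6L_m^{-2}.$$
2. *For every chain of length $D$,*
$$\Pr[\,U_D\subseteq S\text{ and }p\text{ passes }(U_m,m)\text{ for all }m<D\,]\le1/L_D.$$

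The first bound lets us restrict Lemma 2 to passing forecasts at every level. The second shows that almost no probability is left after $D$ levels.

**Lemma 5.** *Under Assumption 1, $\mathbb E\|r\|_1\le n^{k+1}/\lambda$.*

To deduce Theorem 2, we choose $\lambda$ at a gap in the sizes of the mixing weights and discard the components below the gap. Appendices A.4 to A.6 give these proofs.

## 7 Hardness for Many Components

A $t$-junta is a Boolean function of $N$ variables that depends on at most $t$ of them. Known algorithms for learning juntas from random examples take time $N^{\Omega(t)}$ (Mossel et al., 2003; Valiant, 2015). A statistical query algorithm sees the data only through expectations of $[-1,1]$-valued functions, each returned up to a tolerance.

**Theorem 3.** *Let $t\ge1$ and $N\ge\max\{t,2\}$. Put $k=2^t+1$, $n=2N+2$ and $\epsilon=2^{-t}/(10N)$. Suppose an algorithm attains the error bound in part 2 of Theorem 1 with probability $3/4$, for every $k$-mixed logit and every slate distribution, at a cost bounded independently of the weights.*

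1. *It yields an algorithm that learns $t$-juntas on $N$ variables to error $1/4$ with probability $2/3$, with overhead polynomial in $N$.*
2. *If it is a statistical query algorithm, then for fixed $k$ and large $n$ it needs $n^{\Omega(\log k)}$ queries or tolerance $n^{-\Omega(\log k)}$.*

Here $n/\epsilon=O(kn^2)$. A running time of $C(k)(n/\epsilon)^{O(1)}$ would therefore learn juntas in time $C'(t)N^{O(1)}$.

The construction uses one component for each assignment of the relevant variables. On their own, these components would reveal the relevant variables through the chosen items. One more logit makes all variables equally likely to be chosen. The details are in Appendix A.8.

## 8 Conclusions

For any fixed number of components, mixed logit choice probabilities can be learned in polynomial time from single observed choices, with no condition on the slates or the parameters. The reason is that local calibration forces accuracy. This implication does not refer to an algorithm, so it applies to any forecaster that meets the calibration condition.

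**Limitations.** The predictor is not itself a mixed logit. The exponent in Theorem 1 is doubly exponential in $k\log k$, far above the lower bound, and the algorithm is not practical with these constants. We assume that the model is correctly specified and that each item has its own weights, so logits with continuous item features are not covered. Proper learning and the true growth of the exponent remain open.

## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

Fix $t$, and write $p_s=p_{t,s}$ and $g_s=\Phi(S_t,p_s)^\top G_{t-1}$. Every coordinate of $G$ changes by at most 1 per round, so $\|g_s\|_2\le\|G_{t-1}\|_1\le TB$. Projection does not increase the distance to any $x\in\Delta(S_t)$. Hence
$$\|p_{s+1}-x\|_2^2\le\|p_s-x\|_2^2-2\beta\langle g_s,x-p_s\rangle+\beta^2T^2B^2.$$
Summing over $s$ and using $\|p_1-x\|_2^2\le2$ gives
$$\frac1{T^2}\sum_{s\le T^2}\langle g_s,x-p_s\rangle\le\frac1{\beta T^2}+\frac{\beta T^2B^2}{2}=\frac{3B}2.$$
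For $x=e_{y_t}$, the left side equals $\langle G_{t-1},G_t-G_{t-1}\rangle$. Also $\|G_t-G_{t-1}\|_2^2\le B$. Therefore $\|G_t\|_2^2\le\|G_{t-1}\|_2^2+4B$, and
$$\|G_T\|_1\le\sqrt B\,\|G_T\|_2\le2B\sqrt T.$$

Let $\xi_t=T^{-2}\sum_{s\le T^2}\Phi(S_t,p_{t,s})(e_{y_t}-f(S_t))$. The iterates are determined before $y_t$ is drawn, so each coordinate of $\xi_t$ is a martingale difference in $[-1,1]$. By Azuma's inequality and a union bound, $\|\sum_t\xi_t\|_\infty\le\sqrt{2T\ln(2B/\delta)}$ with probability at least $1-\delta$. On that event,
$$\mathrm{Cal}=\frac1T\Big\|G_T-\sum_t\xi_t\Big\|_1\le\frac{B\big(2+\sqrt{2\ln(2B/\delta)}\big)}{\sqrt T}\le4B\sqrt{\frac{\ln(2B/\delta)}T}\le\frac1q.$$

There are $T^3$ inner steps, each using $\mathrm{poly}(B,n)$ arithmetic operations. A projection onto a simplex needs only sorting, addition, and division by an integer at most $n$. A common denominator of the stored numbers thus grows by a factor of at most $nT^2B$ per step, and by a further factor $T^2$ per round. All bit lengths are therefore polynomial in $T$. ∎

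### A.2 Proof of Lemma 2

Put $a_{h,j}=0$ if $j$ is $L$-heavy for $U$, and $a_{h,j}=w_{h,j}/w_h(U)$ otherwise. Then $0\le a_{h,j}\le L$. No item of $U$ is heavy, so $a_h(U)=1$. Define
$$M(S)=\prod_ha_h(S),\qquad N(S)=\sum_h\pi_ha_{h,i}\prod_{h'\ne h}a_{h'}(S),\qquad K=(nL)^k.$$
For $S\supseteq U$ we have $M(S)\ge1$ and $0\le N(S)\le M(S)\le K$. If $S$ is clean, then $N(S)=f_i(S)M(S)$.

Expanding the products gives
$$M(S)=\sum_{|J|\le k}M_J\mathbf 1\{J\subseteq S\},\qquad N(S)=\sum_{|J|\le k}N_J\mathbf 1\{J\subsete S\}.$$
The coefficients are nonnegative, and their sums $M([n])$ and $N([n])$ are at most $K$. Consequently,
$$\mathbf 1_{\mathcal P}\,(N(S)-\bar p_iM(S))=\sum_{V\supseteq U}\mathbf 1\{V\subseteq S\}\,\mathbf 1\{\bar p_U\in\Omega\}\sum_{J:\,U\cup J=V}(N_J-\bar p_iM_J).$$
Only sets with $|V|\le d$ contribute, and each inner sum lies in $[-K,K]$. We apply (1), and then replace $\bar p_i$ by $p_i$ at a cost of at most $K/q$:
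$$\mathbb E\big[\mathbf 1_{\mathcal P}\,(N(S)-p_iM(S))\,r_i\big]\le K(\mathrm{Cal}+1/q).$$
On $\mathcal P\cap\mathcal C$, the integrand equals $M(S)r_i^2\ge r_i^2$. On $\mathcal P\setminus\mathcal C$, it is at least $-K|r_i|$. This proves (2). ∎

### A.3 Proof of Lemma 3

**Finding the stretch.** For an integer interval $I=[a,b]\subseteq[0,D]$ with $b-a\ge2$, define its set of slow components as
$$Z(I)=\{h:\ w_h(U_b)\le L_{a+1}w_h(U_a)\}.$$
Both $w_h(U_l)$ and $L_l$ increase with $l$, so $I'\subseteq I$ implies $Z(I)\subseteq Z(I')$. The set $U_{a+2}$ contains an $L_{a+1}$-heavy item for $U_{a+1}$, so some component lies outside $Z(I)$. In particular, $|Z(I)|\le k-1$.

Start with $I=[0,D]$ and divide it into $k+1$ blocks of equal length. If a block has strictly more slow components than $I$, replace $I$ by that block and repeat. After $s$ replacements, $I$ has length $2(k+1)^{k-s}$ and $|Z(I)|\ge s$. A $k$-th replacement is therefore impossible.

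When the process stops, we have endpoints $m_0<\dots<m_{k+1}$ at distance at least 2 from one another. The interval $[m_0,m_{k+1}]$ and all its blocks have the same slow set $Z$. Write
$$x_{l,h}=w_h(U_{m_l})\quad(0\le l\le k+1),\qquad \Lambda_l=L_{m_{l-1}+1}\quad(1\le l\le k+1).$$
Then
$$x_{k+1,h}\le\Lambda_1x_{0,h}\quad\text{for }h\in Z,\tag{4}$$
$$x_{l,h}>\Lambda_lx_{l-1,h}\quad\text{for }h\notin Z,\ 1\le l\le k+1.\tag{5}$$

**Cancelling the slow components.** Since $|Z|<k$, there is $\alpha\in\mathbb R^k$ with $\|\alpha\|_\infty=1$ and
$$\sum_{l=1}^k\alpha_lx_{l,h}=0\qquad\text{for all }h\in Z.$$
Let $\ell$ be the largest index with $|\alpha_\ell|\ge\Lambda_\ell^{-1/2}$. It exists because some $|\alpha_l|$ equals 1. After changing the sign of $\alpha$ if necessary, $\alpha_\ell>0$.

Put $m=m_\ell$. Then $m<D$, $\Lambda_1\le\Lambda_\ell\le L_m$ and $\Lambda_{\ell+1}=L_{m+1}$. Define $c\in[-1,1]^{U_m}$ and numbers $v_h\in[-1,1]$ by
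$$c_j=\frac1k\sum_{l=1}^{\ell}\alpha_l\mathbf 1\{j\in U_{m_l}\},\qquad v_h=\frac{\langle c,w_h\rangle}{w_h(U_m)}=\frac1k\sum_{l=1}^{\ell}\alpha_l\frac{x_{l,h}}{x_{\ell,h}}.$$
For $h\in Z$, the linear dependence, the maximality of $\ell$ and (4) give
$$|v_h|=\frac1k\Big|\sum_{\ell<l\le k}\alpha_l\frac{x_{l,h}}{x_{\ell,h}}\Big|\le\Lambda_{\ell+1}^{-1/2}\Lambda_1\le\tau_m.\tag{6}$$
For $h\notin Z$, inequality (5) and the bound $\Lambda_\ell^{1/2}\ge\lambda\ge2k$ give
$$v_h\ge\frac1{k\Lambda_\ell^{1/2}}-\frac1{\Lambda_\ell}\ge\frac1{\Lambda_\ell}\ge\frac1{L_m}.\tag{7}$$

**Checking the three bounds.** For $S\supseteq U_m$, identity (3) reads
$$\langle c,f(S)\rangle=\sum_h\pi_hv_h\frac{w_h(U_m)}{w_h(S)}.$$
By (6) and (7), this is at least $-\tau_m$.

If $S$ is $L_m$-clean for $U_m$, then $w_h(S)\le nL_mw_h(U_m)$ for every $h$. Keeping one component outside $Z$, we obtain
$$\langle c,f(S)\rangle\ge\frac1{\lambda nL_m^2}-\tau_m\ge2L_m^{-4}-\tau_m\ge L_m^{-4},$$
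because $2n\le\lambda\le L_m$. So $c$ is a level-$m$ detector for $U_m$.

Finally, let $S\supseteq U_D$. For $h\notin Z$, inequality (5) gives
$$\frac{w_h(U_m)}{w_h(S)}\le\frac{x_{\ell,h}}{x_{\ell+1,h}}<\frac1{L_{m+1}}\le\tau_m.$$
Together with (6) and $|v_h|\le1$, this bounds the contribution of every component $h$ by $\pi_h\tau_m$. Hence $\langle c,f(S)\rangle\le\tau_m$. ∎

### A.4 Proof of Lemma 4

For $m<D$ we have $\tau_m\ge1/L_D$. By Assumption 1, both $\mathrm{Cal}$ and $n/q$ are at most $\tau_m$. In particular, $|\langle c,p\rangle-\langle c,\bar p\rangle|\le\tau_m$ whenever $\|c\|_\infty\le1$.

**Part 1.** For each failing value $\nu$ of $\bar p_U$, select a level-$m$ detector $c(\nu)$ with $\langle c(\nu),\nu\rangle<3\tau_m$. Let $\mathcal F$ be the event that $U\subseteq S$ and $p$ fails $(U,m)$. Let $\mathcal C$ be the event that $S$ is $L_m$-clean for $U$. On $\mathcal F$,
$$\langle c(\bar p_U),f(S)\rangle\ge L_m^{-4}\mathbf 1_{\mathcal C}-\tau_m,\qquad \langle c(\bar p_U),p\rangle\le4\tau_m.$$
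Inequality (1), applied with the single set $V=U$, now gives
$$L_m^{-4}\Pr[\mathcal F\cap\mathcal C]-5\tau_m\le\mathrm{Cal}\le\tau_m.$$
Thus $\Pr[\mathcal F\cap\mathcal C]\le6L_m^{-(k+1)}\le6L_m^{-2}$.

**Part 2.** Take $m$ and $c$ from Lemma 3. Let $\mathcal E$ be the event that $U_D\subseteq S$ and $p$ passes $(U_m,m)$. It contains the event in the statement. On $\mathcal E$ we have $\langle c,p\rangle\ge2\tau_m$ and $\langle c,f(S)\rangle\le\tau_m$. Since $|U_D|\le(D+1)k+1=d$, we may apply (1) with $V=U_D$. This gives $\tau_m\Pr[\mathcal E]\le L_D^{-2}$, so $\Pr[\mathcal E]\le1/L_D$. ∎

### A.5 Proof of Lemma 5

For a slate $S$, let $J(S)$ consist of one item of largest weight in $S$ for each component, with ties broken by index. This set takes at most $n^k$ values. If $J(S)\subseteq U\subseteq S$, then $S$ is $L$-clean for $U$ for every $L\ge1$.

Fix an item $i$. For a chain $\mathbf U=(U_0,\dots,U_m)$ with $i\in U_0$ and $m\le D$, define
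$$\mathcal A(\mathbf U)=\{S\text{ is }L_m\text{-clean for }U_m\text{, and }p\text{ passes }(U_l,l)\text{ for all }l<m\}.$$
We show by downward induction on $m$ that
$$\mathbb E\big[\mathbf 1_{\mathcal A(\mathbf U)}|r_i|\big]\le1/L_m.\tag{8}$$
For $m=D$, this follows from part 2 of Lemma 4 and $|r_i|\le1$.

Let $m<D$. Let $\mathcal C$ be the event that $S$ is $L_m$-clean for $U_m$, and put
$$\mathcal P=\{U_m\subseteq S\text{, and }p\text{ passes }(U_l,l)\text{ for all }l\le m\}.$$
The sets $U_l$ are nested, so $\mathcal P$ has the form required by Lemma 2 with $U=U_m$. Also $|U_m|+k\le d$.

Consider an outcome in $\mathcal P\setminus\mathcal C$. The slate contains an $L_m$-heavy item for $U_m$, and hence so does $J(S)$. Appending $U_m\cup J(S)$ to $\mathbf U$ therefore gives a chain $\mathbf U'$ of length $m+1$, and the outcome lies in $\mathcal A(\mathbf U')$. At most $n^k$ chains $\mathbf U'$ arise in this way. By induction,
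$$\mathbb E\big[\mathbf 1_{\mathcal P\setminus\mathcal C}|r_i|\big]\le n^k/L_{m+1}.$$
Both $\mathrm{Cal}$ and $1/q$ are at most $1/L_{m+1}$, and $n^k+2\le\lambda\le L_m$. Lemma 2 thus gives
$$\mathbb E\big[\mathbf 1_{\mathcal P\cap\mathcal C}\,r_i^2\big]\le(nL_m)^k\,\frac{n^k+2}{L_{m+1}}\le L_m^{k+2-\sigma}\le L_m^{-4}.$$

Every outcome of $\mathcal A(\mathbf U)$ either lies in $\mathcal P\cap\mathcal C$, or has a clean slate and a forecast that fails $(U_m,m)$. By the Cauchy–Schwarz inequality and part 1 of Lemma 4,
$$\mathbb E\big[\mathbf 1_{\mathcal A(\mathbf U)}|r_i|\big]\le L_m^{-2}+6L_m^{-2}\le1/L_m.$$
This proves (8).

If $i\notin S$, then $r_i=0$. If $i\in S$, the outcome lies in $\mathcal A(\mathbf U)$ for the chain of length zero with $U_0=\{i\}\cup J(S)$. Hence $\mathbb E|r_i|\le n^k/L_0=n^k/\lambda$. Summing over $i$ completes the proof. ∎

### A.6 Proof of Theorem 2

Let $\lambda_0=\lceil8kn^{k+1}/\epsilon\rceil$ and $\lambda_{s+1}=\lambda_s^\mu$, so that $q=\lambda_k$. The $k$ intervals $[1/\lambda_{s+1},1/\lambda_s)$, for $0\le s<k$, are disjoint. The largest mixing weight is at least $1/k$ and lies in none of them. There are at most $k-1$ other mixing weights, so some interval contains no mixing weight. Fix its index $s$.

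Delete every component with $\pi_h<1/\lambda_{s+1}$ and give its mass to the largest component. The resulting $k$-mixed logit $f'$ has all mixing weights at least $1/\lambda_s$. For every $S$,
$$\|f(S)-f'(S)\|_1\le2k/\lambda_{s+1}.$$

Definition 2 involves at most $n^d$ sets $V$, and for each of them the events indexed by $\nu$ are disjoint. So the calibration error with respect to $f'$ is at most
$$\frac1q+\frac{2kn^d}{\lambda_{s+1}}\le\frac{1+2kn^d}{\lambda_{s+1}}\le\lambda_s^{d-\mu}\le\lambda_s^{-2\sigma^D}.$$
The last step uses $d\le1+D(\sigma-1)\le\sigma^D$. We also have $q\ge\lambda_{s+1}\ge\lambda_s^{2\sigma^D}$.

Thus Assumption 1 holds for $f'$ with $\lambda=\lambda_s$. By Lemma 5,
$$\mathbb E\|f(S)-p\|_1\le\frac{n^{k+1}}{\lambda_s}+\frac{2k}{\lambda_{s+1}}\le\frac\epsilon8+\frac\epsilon4\le\frac\epsilon2.\qquad∎$$

### A.7 Proof of Theorem 1

Run the forecaster with $d$ and $q$ from Theorem 2. We have $B\le d(n(q+1))^d$ and $n/\epsilon\ge2$. For a suitable $c_k\le2^{(k+1)^{O(k)}}$, the assumed bound on $T$ therefore implies $T\ge16q^2B^2\ln(4B/\delta)$.

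By Lemma 1, with probability at least $1-\delta/2$ the realized pairs $(S_t,p_{t,s})$ have $\mathrm{Cal}\le1/q$. Convexity of the norm and Theorem 2 then give
$$\frac1T\sum_t\|F_t(S_t)-f(S_t)\|_1\le\frac1{T^3}\sum_{t,s}\|p_{t,s}-f(S_t)\|_1\le\frac\epsilon2.$$
This proves part 1.

For part 2, the loss $\|F_t(S_t)-f(S_t)\|_1$ lies in $[0,2]$. Its mean given the earlier rounds is $\mathbb E_{S\sim\mathcal D}\|F_t(S)-f(S)\|_1$. By the Azuma–Hoeffding inequality, the average of these means exceeds the average loss by more than $\epsilon/2$ with probability at most $\exp(-T\epsilon^2/8)\le\delta/2$. A union bound and convexity give the claim for $F$.

To evaluate $F(S)$, run steps 1 and 2 of the forecaster on $S$ with each stored vector $G_{t-1}$, and average the results. ∎

### A.8 Proof of Theorem 3

Write the junta as $g(x)=H(x_{j_1},\dots,x_{j_t})$ with distinct indices, and put $\rho=2^{-t}/N$. The items are $z_0$, $z_1$ and the pairs $(j,b)\in[N]\times\{0,1\}$. An input $x$ is represented by the slate
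$$S(x)=\{z_0,z_1\}\cup\{(j,x_j):j\in[N]\}.$$

**The mixture.** For $R>1$ we define a mixed logit $f^R$. Each $a\in\{0,1\}^t$ gives a component of mixing weight $\rho$. In it, item $(j_l,1-a_l)$ has weight $R^{t+2-l}$ for $l\in[t]$, item $z_{H(a)}$ has weight $R$, and all other items have weight 1.

As $R\to\infty$, on $S(x)$ this component picks $(j_l,x_{j_l})$ for the first $l$ with $x_{j_l}\ne a_l$. If there is no such $l$, it picks $z_{g(x)}$. In the limit, these components together give probability $2^{-l}/N$ to $(j_l,x_{j_l})$ and probability $\rho$ to $z_{g(x)}$.

The last component has mixing weight $1-1/N$. It gives weight $1/R$ to each of $z_0$ and $z_1$. Both items of variable $j$ receive weight
$$\omega_j=\begin{cases}(1-\rho-2^{-l})/N&\text{if }j=j_l,\\(1-\rho)/N&\text{if }j\notin\{j_1,\dots,j_t\}.\end{cases}$$
These weights are positive, and $\sum_j\omega_j=1-1/N$. In the limit, this component therefore adds exactly $\omega_j$ to the probability of $(j,x_j)$.

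So $f^R(S(x))$ converges, uniformly in $x$, to the following law $f^\infty(S(x))$. With probability $\rho$, choose $z_{g(x)}$. Otherwise choose $(j,x_j)$ for a uniformly random $j$. A draw from this law can be generated from the labeled example $(x,g(x))$.

**Part 1.** Run the learner on these simulated draws. It reads a bounded number of them. For large $R$, their joint law is thus within total variation $1/12$ of the law under $f^R$, and $\|f^R(S(x))-f^\infty(S(x))\|_1\le\rho/40$ for all $x$. With probability at least $2/3$, the output $F$ then satisfies
$$\mathbb E_x\big|F_{z_1}(S(x))-\rho\,g(x)\big|\le\frac\rho{10}+\frac\rho{40}=\frac\rho8.$$
By Markov's inequality, the classifier $\mathbf 1\{F_{z_1}(S(x))\ge\rho/2\}$ has error at most $1/4$.

**Part 2.** Averaging over the simulation turns a statistical query about choices into one about $(x,g(x))$. For large $R$, an answer with half the requested tolerance is also a valid answer for $f^R$. A statistical query learner for mixed logits therefore gives one for $t$-juntas.

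We use the following bound of Blum et al. (1994). If a class contains $m$ Boolean functions that are pairwise orthogonal as $\pm1$-valued functions, then learning it to error $1/4$ with tolerance at least $m^{-1/3}$ takes $\Omega(m^{1/3})$ statistical queries. Under the uniform distribution, the parities of $t$ variables form such a family with $m=\binom Nt$. Since $t=\log_2(k-1)$ and $n=2N+2$, the claim follows. ∎
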